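# Optimal Radii for Decision-dependent Wasserstein Ambiguity Sets under Correlated Wind Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen et al. (2025) plan wind capacity with Wasserstein ambiguity sets whose radius is proportional to the sample standard deviation of the planned output. Their coverage theorem concerns one plan fixed in advance and independent, bounded, log-concave observations. We prove coverage for all plans simultaneously, without independence or boundedness. The $N$ observations from $W$ sites need only be jointly log-concave, with a common law and a correlation matrix of norm at most $\tau$. For every Wasserstein order $1\le p<2$, the smallest radius multiplier valid at confidence $1-\beta$ has order $(\sqrt W+\log(1/\beta))\sqrt{\tau/N}$, once $N/\tau$ exceeds $W$ by logarithmic factors. The rate loses no logarithm, and no mixing condition is used. It yields an out-of-sample guarantee for the plan that the model actually selects.

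## 1. Introduction

Spreading turbines over several sites lowers the variability of total wind output. The distribution of that output therefore depends on the capacity plan. Chen et al. (2025) model this with a Wasserstein ball whose center and radius both move with the plan. Their main statistical result, Theorem 2 of that paper, justifies a radius proportional to the sample standard deviation of the output. This form keeps the planning problem a mixed-integer second-order cone program.

Two difficulties limit that theorem. First, wind records from successive days are correlated, whereas the theorem requires independence. Second, the plan is computed from the same records, and coverage for each fixed plan does not imply coverage at the optimizer (see Fang et al. 2026, Remark 2). The theorem also assumes bounded data, and its failure probability depends on the plan and on the unknown covariance.

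Earlier work treats the two difficulties separately. For independent log-concave data, uniformity over plans is a question about the max-sliced Wasserstein distance. Nietert et al. (2022) obtain the rate $\sqrt{W\log N/N}+W\log N/N^{1/p}$ for $p<2$. Bartl and Mendelson (2022) obtain $\sqrt{W/N}\log^2(N/W)$ for $p=2$, and Bartl and Mendelson (2026) treat general function classes for $p=1$. For dependent data, Fournier and Guillin (2015) and Dedecker and Merlevède (2017) impose mixing-type conditions. Without such conditions, Bobkov and Götze (2010) prove the rate $(\log N/N)^{1/3}$ for one scalar output under a Poincaré inequality. That inequality holds for log-concave data by the recent proof of the Kannan–Lovász–Simonovits (KLS) conjecture (Bizeul et al. 2026).

These methods do not combine directly. Symmetrization requires independence. A Poincaré inequality gives only exponential tails, so a union bound over plans costs $W\log N$ where the correct factor is $\sqrt W$. Our contributions are as follows.

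1. We prove simultaneous coverage for correlated log-concave data at the rate $\sqrt{\tau W/N}$, with the sample covariance and the nominal confidence level.
2. We prove a matching lower bound in $N$, $W$, $\tau$ and $\beta$.
3. We show that, on one event of high probability, smooth statistics of such data obey Gaussian moment bounds with no logarithmic loss (Lemma 4). This replaces symmetrization.
4. We deduce cost and reliability guarantees for the optimized plan.

### 1.1. Organization

Section 2 describes the model and the data. Section 3 determines the radius, and Section 4 gives the out-of-sample guarantee. Section 5 concludes. All proofs are in the appendices.

### 1.2. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $a\cdot x$ for the element-wise product. The $L^r$ norm of a random variable is $\|\cdot\|_r$, and the $L^p[0,1]$ norm of a function is $|\cdot|_p$. The integral of $g$ under $\nu$ is $\nu(g)$, and $W_p$ is the $p$-Wasserstein distance. Positive constants $c,C$ are universal, $C_p$ depends only on $p$, and their values may change between occurrences.

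## 2. Planning Model and Data

### 2.1. Mathematical Formulation

Let $\xi\in\mathbb R^W$ be the output per turbine at the $W$ sites, and let $x$ be the vector of turbine counts. As in Chen et al. (2025), farm output is proportional to the count. Each uncertain quantity is then $v^\top\xi$, with $v=x$ for total output and $v=a_l\cdot x$ for the wind flow on a line with shift factors $a_l$.

Let $\mathbb P$ be the law of $\xi$ and $\hat{\mathbb P}$ the empirical law of observations $\xi_1,\dots,\xi_N$. Denote their images under $\xi\mapsto v^\top\xi$ by $\mathbb P_v$ and $\hat{\mathbb P}_v$. With $\hat\Sigma$ the sample covariance matrix, the ambiguity set is
$$\mathcal P(v)=\{\mathbb Q: W_p(\hat{\mathbb P}_v,\mathbb Q)\le\varepsilon(v)\},\qquad \varepsilon(v)=\kappa\sqrt{v^\top\hat\Sigma v}.$$

There is one such family for each scenario and period, indexed by $k\in\mathcal K$. With $y$ the day-ahead schedule, their model has the form
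$$
\begin{aligned}
\min_{(x,y)\in\mathcal X}\quad& R_0(x,y)+\sum_{k\in\mathcal K}\ \sup_{\mathbb Q\in\mathcal P_k(x)}\mathbb E_{\mathbb Q}\,R_k(x,y,\zeta)\\
\text{s.t.}\quad&\mathbb Q(I_{kl}(y))\ge1-\epsilon\qquad\forall\,\mathbb Q\in\mathcal P_k(a_l\cdot x),\ \forall k,l.
\end{aligned}\tag{1}
$$
Here $R_0$ is the first-stage cost and $I_{kl}(y)$ is the interval of safe flows. The recourse cost $R_k$ is $\Lambda_k$-Lipschitz in the output $\zeta$, where $\Lambda_k$ is the scenario duration times the larger of the curtailment and shedding prices.

### 2.2. Correlated Observations

We fix $k$ and omit it.

**Assumption 1.** The vector $(\xi_1,\dots,\xi_N)\in\mathbb R^{NW}$ is log-concave. Each $\xi_i$ has law $\mathbb P$, with covariance $\Sigma$.

**Assumption 2.** $\operatorname{Cov}(\xi_1,\dots,\xi_N)\preceq\tau\,(I_N\otimes\Sigma)$ for some $\tau\in[1,N]$.

Independent log-concave observations satisfy both assumptions with $\tau=1$. Stationary vector ARMA processes with independent log-concave innovations satisfy Assumption 1. For stationary data with invertible $\Sigma$, Assumption 2 holds whenever
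$$\tau\ge1+2\sum_{j=1}^{N-1}\|\Sigma^{-1/2}\operatorname{Cov}(\xi_1,\xi_{1+j})\Sigma^{-1/2}\|.$$
We call $n=N/\tau$ the effective sample size and put $\ell=\log(eN)$.

## 3. Radius of the Decision-dependent Ambiguity Set

We begin with the true covariance matrix.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $1\le p<2$, and $n\ge C_pW\ell^{C_p}$. For $\beta\in(0,1)$, set*
$$\kappa=C_p\,\frac{\sqrt W+\log(2/\beta)}{\sqrt n}.\tag{2}$$
*Then, with probability at least $1-\beta$,*
$$W_p(\hat{\mathbb P}_v,\mathbb P_v)\le\kappa\sqrt{v^\top\Sigma v}\qquad\text{for all }v\in\mathbb R^W.$$

The sample covariance can be substituted without changing the confidence level.

**Theorem 2.** *Suppose in addition that $n\ge C\log^2(2/\beta)$. With $\kappa$ as in (2), with probability at least $1-\beta$,*
$$W_p(\hat{\mathbb P}_v,\mathbb P_v)\le\kappa\sqrt{v^\top\hat\Sigma v}\qquad\text{for all }v\in\mathbb R^W.$$

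For a single plan, apply Theorem 2 to the scalar data $v^\top\xi_i$, so that $W=1$. Taking $\tau=1$ then recovers the radius of Chen et al. (2025) up to a constant depending on $p$, without boundedness. Both terms in (2) are necessary.

**Theorem 3.** *There are universal $c,\beta_0>0$ with the following property. For all $N\ge2$, $W\ge1$ and $\tau\in[1,N]$, some data satisfy Assumptions 1 and 2 and force*
$$\kappa\ge c\,\frac{\sqrt W+\log(2/\beta)}{\sqrt n}$$
*whenever $p\ge1$, $\beta\le\beta_0$, and the conclusion of Theorem 2 holds. This remains true if that conclusion is required only for $v\in\{0,1\}^W$.*

**Remark 1.** The proof also gives both upper bounds for $p=2$, with $W$ replaced by $W\ell^3$ in (2), when $n\ge C(W\ell^3+\log^2(2/\beta))$. We do not claim sharpness there. All our upper bounds use the KLS theorem, which we cite from 2026 preprints.

To prove Theorem 1, we expand the error of the empirical distribution function in sine series on windows adapted to the quantiles. We then reveal the data gradually through Gaussian noise, which makes their conditional law uniformly log-concave. This step alone loses logarithms. At low frequencies we remove the loss by showing that a smooth exponential tilt enlarges the covariance in only a few directions. At high frequencies we show that oscillation reduces the variance enough to absorb it.

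## 4. Out-of-sample Guarantee

The radius has the same form as in Chen et al. (2025), so the optimization problem changes only through $\kappa$. Simultaneous coverage makes the guarantee valid at its optimizer.

**Theorem 4.** *Suppose each data set $k\in\mathcal K$ satisfies the hypotheses of Theorem 2 at level $\beta/|\mathcal K|$, and choose the radii accordingly. With probability at least $1-\beta$, the following statements hold together.*

1. *Every feasible point of (1) satisfies the true chance constraints, and its true expected cost is at most its objective value.*
2. *The true cost of an optimizer exceeds that of any feasible $(x,y)$ by at most $2\sum_k\Lambda_k\varepsilon_k(x)$.*

The radii do not depend on the number of transmission lines or of feasible integer plans.

## 5. Conclusion

For jointly log-concave data, correlation affects the order of the optimal radius only through $N/\tau$, and optimizing over $W$ sites costs a factor $\sqrt W$. The planner must supply a bound on $\tau$, and we have not computed the constants. Two questions remain: the sharp rate at $p=2$, and whether Theorem 1 holds for all $n\ge C_pW$.

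## Appendix A. Proofs for Section 3

### A.1. Normalization and Cited Results

By affine invariance we assume $\mathbb E\xi_i=0$ and $\Sigma=I$. If $\Sigma$ is singular, we first restrict to its range, which only lowers $W$. For the upper bounds, $W\le n$. Write $\xi_i=B_iZ$, where $Z$ has an isotropic log-concave law $\mu$ on $\mathbb R^d$ and $d\le N^2$. Then $B_iB_i^\top=I$ and
$$\frac1N\sum_i|B_iz|^2\le\frac{|z|^2}{n}.\tag{3}$$

For a unit vector $\theta$, put $Y_i=\theta^\top\xi_i$. Define
$$\eta=\sqrt{W/n},\qquad S_p=\sup_{|\theta|=1}W_p(\hat{\mathbb P}_\theta,\mathbb P_\theta).$$
By (3), for $p\le2$ both $S_p$ and each distance in the supremum are $n^{-1/2}$-Lipschitz functions of $Z$.

Let $\Theta$ be a maximal symmetric $1/(2N)$-separated subset of the sphere. Then $\log|\Theta|\le r_*:=2W\ell$. Every unit linear functional has $L^2(\hat{\mathbb P})$ norm at most $1+S_2$, so
$$S_p\le\max_{\theta\in\Theta}W_p(\hat{\mathbb P}_\theta,\mathbb P_\theta)+\frac{2+S_2}{2N}.\tag{4}$$
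We repeatedly use that the maximum of at most $e^r$ variables has $L^r$ norm at most $e$ times the largest individual norm.

The following results are known. In the first two, $\nu$ is a log-concave probability density with covariance $A$.

**(T1)** *KLS theorem* (Bizeul et al. 2026, Theorem 1.1, building on a criterion of Song and Zhang; see also Balasubramanian and Kasiviswanathan 2026). We have $\operatorname{Var}_\nu\Phi\le C\nu(\nabla\Phi^\top A\nabla\Phi)$. If $\Phi$ is 1-Lipschitz, then $\nu(|\Phi-\nu(\Phi)|\ge y\|A\|^{1/2})\le2e^{-cy}$.

**(T2)** Let $[h]_\nu$ be the supremum of $\operatorname{Cov}_\nu(h,u)$ over locally Lipschitz $u\in L^2(\nu)$ with $\nu(\nabla u^\top A\nabla u)\le1$. This is an affinely invariant Hilbert seminorm. For vector-valued $h$, set $[h]_\nu^2=\sum_k[h_k]_\nu^2$. By (T1), $[h]_\nu^2\le C\nu(|h|^2)$. Proposition 10 of Barthe and Klartag (2019), applied in isotropic position after subtracting a linear function, gives
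$$\operatorname{Var}_\nu\Phi\le2|A^{1/2}\nu(\nabla\Phi)|^2+2[A^{1/2}\nabla\Phi]_\nu^2\tag{5}$$
for Lipschitz $\Phi$. With (3), it follows for Lipschitz $\phi$ that
$$\operatorname{Var}_\nu\hat{\mathbb P}_\theta(\phi)\le\frac{2\|A\|}{nN}\sum_i\Big(\nu(\phi'(Y_i))^2+[\phi'(Y_i)]_\nu^2\Big).\tag{6}$$

**(T3)** (Bakry et al. 2014.) A $t$-uniformly log-concave law $\nu$ has covariance at most $I/t$. Its centered 1-Lipschitz functions have $L^r$ norm at most $C\sqrt{r/t}$. If $\nu'\propto e^\Phi\nu$, the transport and logarithmic Sobolev inequalities give $W_2(\nu',\nu)\le\sup|\nabla\Phi|/t$.

**(T4)** (Bobkov and Ledoux 2019.) Let a log-concave law on $\mathbb R$ have variance one, density $f$, distribution function $F$ and quantile function $Q$. Then $F$ is log-concave, $f\circ Q$ is concave, and $c\min(u,1-u)\le f(Q(u))\le1$.

**(T5)** (McCann 1997.) Let $(Z_0,Z_1)$ be the $W_2$-optimal coupling of densities $\rho_0,\rho_1$. Then $Z_s=(1-s)Z_0+sZ_1$ has a density satisfying $\rho_s(Z_s)\le\rho_0(Z_0)^{1-s}\rho_1(Z_1)^s$ almost surely.

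**(T6)** *Stochastic localization* (Eldan 2013; see Klartag and Lehec 2024 for this form). Observe $sZ$ plus an independent Brownian motion for $s\le t$, and let $\mu_t$ be the conditional law of $Z$. It is $t$-uniformly log-concave. For a Brownian motion $\mathsf w$ in the observation filtration, and $\Phi$ of polynomial growth,
$$d\mu_t(\Phi)=\operatorname{Cov}_{\mu_t}(\Phi,z)^\top d\mathsf w,\qquad dA_t=\sum_kH_k\,d\mathsf w_k-A_t^2\,dt.$$
Here $A_t$ is the covariance of $\mu_t$, $H_k=\mu_t(\bar z_k\bar z\bar z^\top)$, and $\bar z=z-\mu_t(z)$. The quadratic variation of $\mu_t(\Phi)$ thus grows at rate at most $\|A_t\|\operatorname{Var}_{\mu_t}\Phi$. We also use the Burkholder–Davis–Gundy (BDG) inequality $\|X\|_r\le C\sqrt r\,\|\langle X\rangle^{1/2}\|_r$ for continuous martingales started at zero and $r\ge2$.

### A.2. An Estimate for Bounded Functions

The first lemma controls the right side of (6) by the size of $\phi$ instead of its derivative.

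**Lemma 1.** *Let $\nu$ be a log-concave density and $Y$ a linear functional with standard deviation $\sigma>0$. Let $\phi$ be Lipschitz, with $|\phi|\le1$ and $\phi=0$ on $[b,\infty)$. For $\delta>0$ and $q=\nu(Y\le b+\delta)$,*
$$|\nu(\phi'(Y))|+[\phi'(Y)]_\nu\le C(\sigma^{-1}+\delta^{-1})\sqrt q\,\log(e/q).$$
*In particular, letting $\delta\to\infty$, the left side is at most $C/\sigma$.*

*Proof.* We may take $\nu$ isotropic and $Y=z_1$. By (T1), it suffices to bound $|\nu(\phi'(Y)u)|$ when $\nu(u^2+|\nabla u|^2)\le1$. After splitting $u$ into positive and negative parts and approximating, we may take $u\ge0$ smooth and compactly supported.

Let $f,F,Q$ refer to $Y$, and let $\nu_y$ be the conditional law given $Y=y$. Put
$$U(y)=f(y)\nu_y(u),\quad\Gamma(y)=\nu_y(|\nabla u|^2)^{1/2},\quad L(y)=\log\frac e{\min(F(y),1-F(y))}.$$

*Step 1: distance between sections.* Fix $y\le Q(2/3)$ with $F(y)>0$. Set $y_1=Q(3/4)$ and $y_s=(1-s)y+sy_1$. By (T4), $y_1-y\ge1/12$ and $f(y)\le4f(y_1)$. Let $Z_s$ interpolate the optimal coupling of $\nu_y$ and $\nu_{y_1}$, and put $\Delta=W_2(\nu_y,\nu_{y_1})$. Applying (T5) within the parallel hyperplanes and using log-concavity gives
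$$\operatorname{law}(Z_s)\le\frac{f(y_s)}{f(y)^{1-s}f(y_1)^s}\,\nu_{y_s}\le4^s\frac{f(y_s)}{f(y)}\,\nu_{y_s}.\tag{7}$$
In dimension one, (7) is just log-concavity. Hence, for $s$ uniform on $[0,1/4]$ or on $[3/4,1]$, the law of $Z_s$ is at most $C\nu/f(y)\le Ce^{L(y)}\nu$.

Let $g$ be a 1-Lipschitz Kantorovich potential for $W_1(\nu_y,\nu_{y_1})$, normalized by $\nu(g)=0$. The tail bound in (T1) gives $\|g(Z_s)\|_2\le CL(y)$ for either random $s$. In a $W_1$-optimal coupling, the distance travelled equals the increment of $g$. Therefore
$$\Delta\le\|g(Z_0)\|_2+\|g(Z_1)\|_2\le2\big(CL(y)+\Delta/4\big),$$
and so $\Delta\le CL(y)$.

*Step 2: a one-sided inequality.* Taylor's formula and (7) give
$$U(y)\le4^sU(y_s)+f(y)\big(s\Delta\Gamma(y)+C_us^2\Delta^2\big),$$
where $C_u$ depends on $u$. For small $a>0$, choose $s=a/(y_1-y)\le12a$. Then
$$\frac{U(y)-U(y+a)}a\le CU(y+a)+Cf(y)L(y)\Gamma(y)+C_u\,a\,f(y)L(y)^2.$$
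To the left of the support, the left side is nonpositive. Multiply by a bounded Lipschitz $\chi\ge0$ supported in $(-\infty,Q(2/3)]$, integrate, and let $a\to0$. This yields
$$\nu(\chi'(Y)u)\le C\nu\big(\chi(Y)(u+L(Y)\Gamma(Y))\big).\tag{8}$$
By reflection, the same bound holds for $-\nu(\chi'(Y)u)$ when $\chi$ is supported in $[Q(1/3),\infty)$.

*Step 3: both signs.* Let $\chi_-+\chi_+=1$ be a 3-Lipschitz partition of unity supported in these two half-lines. Let $\psi$ equal one up to $b$ and decrease linearly to zero at $b+\delta$. Apply (8) to the nonnegative functions $\chi_-(\psi\pm\phi)$, and its reflection to $\chi_+(\psi\pm\phi)$. We obtain
$$|\nu(\phi'(Y)u)|\le C\nu\Big(\mathbf 1_{\{Y\le b+\delta\}}\big((1+\delta^{-1})u+L(Y)\Gamma(Y)\big)\Big).$$
Since $F(Y)$ is uniform, $\nu(\mathbf 1_{\{Y\le b+\delta\}}L(Y)^2)\le Cq\log^2(e/q)$. The Cauchy–Schwarz inequality completes the proof. ∎

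### A.3. Reduction to Windows

Now let $f,F,Q$ refer to $\mathbb P_\theta$, and $\hat F,\hat Q$ to $\hat{\mathbb P}_\theta$. For an integer $m\ge1$, put $q=2^{-m}$, $b=Q(q)$ and $\delta=q/f(b)$. By (T4) and Chebyshev's inequality,
$$q\le\delta\le C,\qquad|b|\le q^{-1/2},\qquad F(b+2\delta)\le e^2q.\tag{9}$$
Define $h_{\theta,m}(y)=\delta\,(\hat F-F)(b-\delta y)$ for $y\in[0,1]$.

**Lemma 2.** *Let $1\le p\le2$ and $M\ge1$, and let $\pi$ be the projection onto $[Q(2^{-M-1}),Q(1-2^{-M-1})]$. Then $|h_{\theta,m}|_2\le CS_2$, and*
$$|\pi\hat Q-\pi Q|_p\le C\sum_{m\le M}2^{m(1-1/p)}\big(|h_{\theta,m}|_p+|h_{-\theta,m}|_p\big),\tag{10}$$
$$W_p(\hat{\mathbb P}_\theta,\mathbb P_\theta)\le|\pi\hat Q-\pi Q|_p+CS_2\big(2^{-M}+4^MS_2^2\big)^{1/p-1/2}.\tag{11}$$

*Proof.* Put $D=\hat F-F$. Up to null sets, $y$ lies between $Q(u)$ and $\hat Q(u)$ exactly when $u$ lies between $F(y)$ and $\hat F(y)$. All double integrals below are over this region. Since $f\le1$,
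$$\int D^2=2\iint|u-F(y)|\le2\iint|Q(u)-y|=|\hat Q-Q|_2^2.$$
This gives $|h_{\theta,m}|_2\le CS_2$.

For $u=F(y)+sD(y)$, concavity gives $f(Q(u))\ge(1-s)f(y)$. Integrating in $s$, we get $|Q(u)-y|\le\frac{|D(y)|}{f(y)}\log\frac1{1-s}$. With $y$ restricted to the range of $\pi$, it follows that
$$|\pi\hat Q-\pi Q|_p^p\le p\iint|Q(u)-y|^{p-1}\le2\int\frac{|D|^p}{f^{p-1}}.$$
This is a local form of the known comparison with negative Sobolev norms (see Peyre 2018). On $[Q(q/2),Q(q)]$ we have $f\ge q/(2\delta)$, so this interval lies in $[b-\delta,b]$. It contributes at most $(2/q)^{p-1}|h_{\theta,m}|_p^p$ to the last integral. Summing over both tails gives (10).

Outside a set of measure $C(2^{-M}+4^MS_2^2)$, both $Q$ and $\hat Q$ lie in the range of $\pi$. This follows from $Q'\ge1$ and Chebyshev's inequality. Hölder's inequality on that set gives (11). ∎

Let $s_j(y)=\sin(\pi jy)\mathbf 1_{[0,1]}(y)$, where $\pi$ now denotes the usual constant. Define $\phi_j$ by $\phi_j'(y)=s_j((b-y)/\delta)$ and $\phi_j(b)=0$. Then $|\phi_j|\le\delta/j$, and integration by parts gives
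$$\int_0^1h_{\theta,m}\,s_j=-(\hat{\mathbb P}_\theta-\mathbb P_\theta)(\phi_j).\tag{12}$$
Let $\mathcal F_J$ be the Fejér operator, which multiplies the $j$th sine coefficient by $(1-j/J)_+$. It is a contraction on $L^1[0,1]$ and on $L^2[0,1]$.

### A.4. A Bound with Logarithmic Loss

Put $t_0=c/\ell$, with $c$ small. Let $\varsigma_0$ be the first time $t\le t_0$ with $\|A_t-I\|\ge1/2$, and set $\varsigma_0=\infty$ if there is none. The use of this stopping time follows Eldan (2013) and Eldan and Lehec (2014).

**Lemma 3.** *We have $\Pr(\varsigma_0=\infty)\ge0.99$ and $\|S_2\|_2\le C\ell^{3/2}\eta$.*

*Proof.* For $t\le t_0\wedge\varsigma_0$ and a unit vector $e$, (T1) gives
$$\sum_k|H_ke|^2=\sup_{\|U\|_{HS}=1}\operatorname{Cov}_{\mu_t}(\bar z^\top U\bar z,e^\top z)^2\le C.$$
Let $X_t$ be the stopped martingale part of $A_t$. The second derivative of $\operatorname{tr}e^{\lambda X}$ in a symmetric direction $H$ is at most $\lambda^2\operatorname{tr}(e^{\lambda X}H^2)$. Hence $e^{-C\lambda^2t}\operatorname{tr}e^{\lambda X_t}$ is a supermartingale for each real $\lambda$. Optimizing $\lambda$ gives
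$$\Pr\Big(\sup_{t\le t_0}\|X_t\|\ge1/4\Big)\le2de^{-c/t_0}\le0.01.$$
The accumulated drift has norm at most $9t_0/4<1/4$. This proves the first claim.

Under $\mu$, Lemma 1, (6), (9), (12) and Parseval's identity give $\mathbb E|h_{\theta,m}|_2^2\le Cqm^2/n$. Apply (10) with $p=2$ and $M=\lceil2\log_2(2N)\rceil$. The projection moves $Y_i$ by at most $C/\sqrt N$ in $L^2$, because $\mathbb EY_i^4\le C$. Therefore $\mathbb EW_2(\hat{\mathbb P}_\theta,\mathbb P_\theta)\le C\ell^{3/2}/\sqrt n$.

If $\Phi$ is 1-Lipschitz, the stopped martingale $\mu_t(\Phi)$ has quadratic variation at most $Ct_0$ at time $t_0$. Combining this with (T3) for $\mu_{t_0}$ gives
$$\|\mathbf 1_{\{\varsigma_0=\infty\}}(\Phi-\mu(\Phi))\|_{r_*}\le C\sqrt{r_*\ell}.$$
Apply this to $\sqrt n\,W_2(\hat{\mathbb P}_\theta,\mathbb P_\theta)$ for $\theta\in\Theta$, and use (4). The median of $S_2$ is then at most $C\ell^{3/2}\eta$. By (T1), $\operatorname{Var}S_2\le C/n$, which completes the proof. ∎

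### A.5. Low Frequencies

In this subsection and the next, fix integers $M,J\ge1$ and assume
$$\eta\le cK^{-10},\qquad\text{where }K=7\cdot2^MJ\ell^2.\tag{13}$$
Define $\varsigma$ like $\varsigma_0$, but stop also if $\mu_t(S_2^2)$ reaches $\eta$ by time $t_0$. With $\bar\xi$ the sample mean, let
$$\mathcal G=\{\varsigma=\infty,\ |\bar\xi|\le10\eta\}.$$
Lemma 3, Doob's inequality and $\mathbb E|\bar\xi|^2\le\eta^2$ give $\Pr(\mathcal G)\ge0.97$.

Call a log-concave density $\nu$ *admissible* if some law $\nu'$ satisfies
$$W_2(\nu,\nu')^2\le\eta n,\qquad\|\operatorname{Cov}\nu'-I\|\le1/2,\qquad\nu'(S_2^2)\le\eta.$$
Each $\mu_t$ with $t\le t_0\wedge\varsigma$ is admissible.

The next lemma is the central estimate. Its first step, removing the mean gradient, is borrowed from second-order concentration (Bobkov et al. 2017).

**Lemma 4.** *Let $g:\mathbb R^W\to\mathbb R$ have a $K$-Lipschitz gradient with $|\nabla g|\le2$. Suppose $H\ge1/K$, $|\mathbb P(\nabla g)|\le H$, and*
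$$\frac1N\sum_i[\nabla g(\xi_i)]_\nu^2\le H^2$$
*for every admissible $\nu$. Then, for $2W\le r\le r_*$,*
$$\|\mathbf 1_{\mathcal G}(\hat{\mathbb P}-\mathbb P)(g)\|_r\le CH\sqrt{r/n}.$$

*Proof.* Put $\Phi=\sqrt n\big((\hat{\mathbb P}-\mathbb P)(g)-\mathbb P(\nabla g)^\top\bar\xi\big)$. On $\mathcal G$ we have $|\mathbb P(\nabla g)^\top\bar\xi|\le10H\eta$. It therefore suffices to prove $\|\mathbf 1_{\{\varsigma=\infty\}}\Phi\|_r\le CH\sqrt r$.

We have $\mu(\Phi)=0$ and $\mu(\nabla\Phi)=0$. By (3), $|\nabla\Phi|\le4$, the gradient is $k$-Lipschitz with $k=K/\sqrt n$, and $[\nabla\Phi]_\nu\le H$ for admissible $\nu$. Set $\lambda=\sqrt r/H$ and $w=8\lambda/t_0$. Since $\lambda/\sqrt n\le K\eta\sqrt{2\ell}$, condition (13) gives
$$rk^2\le H^2,\qquad\lambda k\le t_0/2,\qquad w^2\le\eta n,\qquad k^2w^2/t_0\le H^2.\tag{14}$$

*Step 1: the conditional means.* Stop all processes at $t_0\wedge\varsigma$. The martingale $\gamma_t=\mu_t(\nabla\Phi)$ starts at zero and has diffusion matrix $\operatorname{Cov}_{\mu_t}(\nabla\Phi,z)$. Testing $[\cdot]_{\mu_t}$ on linear functions bounds the Hilbert–Schmidt norm of this matrix by $CH$. By (T1), its operator norm is at most $Ck$. Itô's formula gives
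$$\frac d{dt}\mathbb E|\gamma_t|^r\le Cr(H^2+rk^2)\,\mathbb E|\gamma_t|^{r-2},\qquad\text{so}\qquad\|\gamma_t\|_r\le CH\sqrt t.\tag{15}$$
By (5), $\operatorname{Var}_{\mu_t}\Phi\le C(|\gamma_t|^2+H^2)$. The BDG inequality then gives $\|\mu_{t_0\wedge\varsigma}(\Phi)\|_r\le CH\sqrt r$.

*Step 2: the linear part.* Condition on the observations up to $t_0$, on the event $\varsigma=\infty$. Write $\nu'=\mu_{t_0}$ and $\gamma=\gamma_{t_0}$. By (T3), $\gamma^\top(z-\nu'(z))$ has $L^r(\nu')$ norm at most $C|\gamma|\sqrt{r/t_0}$. By (15), its unconditional contribution is at most $CH\sqrt r$. Thus $t_0$ cancels.

*Step 3: the nonlinear part.* Put $\Psi=\Phi-\gamma^\top z$, so that $\nu'(\nabla\Psi)=0$ and $|\nabla\Psi|\le8$. For $|s|\le\lambda$, let $\nu\propto e^{s\Psi}\nu'$. By (14) and (T3), $\nu$ is $(t_0/2)$-uniformly log-concave and $W_2(\nu,\nu')\le w$. In particular, $\nu$ is admissible and $|\nu(\nabla\Psi)|\le kw$.

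Let $A$ be the covariance of $\nu$, and let $\Pi$ project onto its eigenspaces with eigenvalues above 6. Comparing the standard deviations of $\Pi z$ under the optimal coupling gives
$$\sqrt{6\operatorname{rank}\Pi}\le\sqrt{\tfrac32\operatorname{rank}\Pi}+w.$$
Hence $\operatorname{rank}\Pi\le w^2$ and $A\preceq6I+(2/t_0)\Pi$.

In an orthonormal basis of the range of $\Pi$, each coordinate of $\nabla\Psi$ is $k$-Lipschitz and centered under $\nu'$. By (T1),
$$\nu(|\Pi\nabla\Psi|^2)\le2k^2w^2+2\nu'(|\Pi\nabla\Psi|^2)\le Ck^2w^2.$$
Now (5) and (14) give
$$\operatorname{Var}_\nu\Psi\le12[\nabla\Phi]_\nu^2+Ck^2w^2/t_0\le CH^2.$$

This variance is the second derivative of $s\mapsto\log\nu'(e^{s\Psi})$. It follows that $\nu'(e^{\pm\lambda(\Psi-\nu'(\Psi))})\le e^{Cr}$. The $L^r(\nu')$ norm of $\Psi-\nu'(\Psi)$ is therefore at most $Cr/\lambda=CH\sqrt r$. Adding the three contributions proves the lemma. ∎

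**Lemma 5.** *For $m\le M$,*
$$\mathbb E\,\mathbf 1_{\mathcal G}\max_{\theta\in\Theta}|\mathcal F_Jh_{\theta,m}|_2\le C\eta\,2^{-m/2}m^{3/2}.$$

*Proof.* Fix $j\le J$ and put $g_\theta(\xi)=\phi_j(\theta^\top\xi)$, using the window belonging to $(\theta,m)$. These functions and their pairwise differences satisfy the smoothness conditions of Lemma 4.

*Single functions.* Let $\nu$ be admissible, so that $\nu(S_2^2)\le4\eta$. Let $\sigma_i,\sigma_i'$ be the standard deviations of $Y_i$ under $\nu,\nu'$. By (3), $\sum_i(\sigma_i-\sigma_i')^2\le\eta N$, while $\sigma_i'\ge1/\sqrt2$. Hence at most $25\eta N$ indices have $\sigma_i<1/2$. For those indices we use $[\phi_j'(Y_i)]_\nu\le C$.

For the other indices, Lemma 1 gives $[\phi_j'(Y_i)]_\nu^2\le Cj^{-2}q_i\log^2(e^2/q_i)$, where $q_i=\nu(Y_i\le b+\delta)$. By (9) and (13),
$$\frac1N\sum_iq_i\le F(b+2\delta)+\frac{\nu(S_2^2)}{\delta^2}\le Cq.$$
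The function $y\log^2(e^2/y)$ is increasing and concave on $(0,1]$, and $\eta\le q/j^2$. Lemma 4 therefore applies to $g_\theta$ with $H=Cm\sqrt q/j$. The required bound on $\mathbb P(\nabla g_\theta)$ is Lemma 1 with $\nu=\mu$.

*Differences.* Label $\theta$ by $(\theta,\theta/\delta,b/\delta)\in\mathbb R^{2W+1}$. By (9), the labels lie in a ball of radius $3q^{-3/2}$. We have $\nabla g_\theta(\xi)=\theta\,s_j((b-\theta^\top\xi)/\delta)$. If two labels are within distance $\rho$, the gradients thus differ by at most $Cj\rho(1+S_2)$ in $L^2(\hat{\mathbb P})$. Lemma 4 applies to the difference with $H=Cj\rho+1/K$.

*Chaining.* For $k\ge0$, take a maximal subset $\Theta_k\subset\Theta$ whose labels are $2^{-k}\sqrt q/j^2$-separated. Then
$$\log|\Theta_k|\le\min\{r_*,\,CW(m+\log j+k)\},$$
and $\Theta_k=\Theta$ for some $k\le C\ell$. Link each point of $\Theta_k$ to a nearest point of $\Theta_{k-1}$. Apply Lemma 4 at level $k$ with $r=\max(2W,\log|\Theta_k|)$. This gives
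$$
\begin{aligned}
\Big\|\mathbf 1_{\mathcal G}\max_\Theta|(\hat{\mathbb P}-\mathbb P)(g_\theta)|\Big\|_2
&\le C\eta\Big(\frac{m\sqrt q}j\sum_{k\ge0}2^{-k}\sqrt{m+\log j+k}+\frac{\ell^{3/2}}K\Big)\\
&\le C\eta\sqrt q\,m^{3/2}\,\frac{\sqrt{\log(ej)}}j.
\end{aligned}
$$
Square, sum over $j\le J$, and use (12) with Parseval's identity. ∎

### A.6. High Frequencies

**Lemma 6.** *For $m\le M$,*
$$\mathbb E\,\mathbf 1_{\mathcal G}\max_{\theta\in\Theta}|(I-\mathcal F_J)h_{\theta,m}|_1\le C\ell^CJ^{-c}\eta.$$

*Proof.* Write $h=h_{\theta,m}$, $J'=\lceil\eta^{-7/6}\rceil$ and $\rho=(\ell\eta)^{1/3}$. By (13), $J'\ge J$ and $J'\rho^4\le1/J$.

The odd periodic extension of $h$ has variation at most $C$ per period. The Fejér kernel has first absolute moment at most $C\log(J')/J'$. Hence
$$|(I-\mathcal F_{J'})h|_1\le C\log(J')/J'\le C\eta/J.$$
It remains to bound $G=|(\mathcal F_{J'}-\mathcal F_J)h|_1$. This function is $(2/N)$-Lipschitz for the $\ell_1$ norm on $(Y_i)$, so it is $(2/\sqrt n)$-Lipschitz in $Z$.

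*Step 1: conditional variances.* Put
$$\sigma_i^2=\operatorname{Var}_{\mu_t}Y_i,\qquad V_t=1+\frac1N\sum_i(\sigma_i^2+\rho^2)^{-2}.$$
Lemma 1, (6) and $|\phi_j'|\le1$ give
$$\operatorname{Var}_{\mu_t}\hat{\mathbb P}_\theta(\phi_j)\le\frac{C\|A_t\|}{nN}\sum_i\min\{1,(j\sigma_i)^{-2}\}\le\frac{C\|A_t\|V_t}n\,(\rho^4+j^{-2}).$$
For the second inequality, separate the indices with $\sigma_i<\rho$ from the others.

The multipliers of $\mathcal F_{J'}-\mathcal F_J$ lie in $[0,\min(1,j/J)]$ and vanish for $j\ge J'$. By Parseval's identity,
$$\operatorname{Var}_{\mu_t}G\le\mu_t\big(|(\mathcal F_{J'}-\mathcal F_J)(h-\mu_t(h))|_2^2\big)\le\frac{C\|A_t\|V_t}{nJ}.\tag{16}$$
Since $\mu(h)=0$ and $V_0\le2$, this also gives $\mu(G)\le C/\sqrt{nJ}$.

*Step 2: growth of $V_t$.* Stop the processes at $\varsigma$. Before this time $\|A_t\|\le2/(t+t_0)$, by the stopping rule and (T3). Thus, for $T\ge1$,
$$\int_0^{T\wedge\varsigma}\|A_t\|\,dt\le2\log(1+T/t_0),\qquad\int_0^\varsigma\|A_t\|^2\,dt\le C\ell.\tag{17}$$

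Write $\bar Y_i=Y_i-\mu_t(Y_i)$. By (T6), the drift of $\sigma_i^2$ is at least $-\|A_t\|\sigma_i^2$. Its diffusion vector is $\operatorname{Cov}_{\mu_t}(\bar Y_i^2,z)$, whose squared norm is at most $C\|A_t\|\sigma_i^4$. Itô's formula therefore bounds the drift of $V_t$ by $C\|A_t\|V_t$. By (T1) and (3), the quadratic variation of $V_t$ grows at rate at most
$$\|A_t\|\operatorname{Var}_{\mu_t}\Big(\frac2N\sum_i\frac{\bar Y_i^2}{(\sigma_i^2+\rho^2)^3}\Big)\le\frac{C\|A_t\|^2}{nN}\sum_i\frac{\sigma_i^2}{(\sigma_i^2+\rho^2)^6}\le\frac{C\|A_t\|^2V_t}{n\rho^6}.$$

Since $V_t\ge1$, the process $\log V_t$ has drift at most $C\|A_t\|$. Its total quadratic variation is at most $C\ell/(n\rho^6)\le C/r_*$. The exponential martingale inequality and (17) give
$$\Big\|\sup_{t\le T\wedge\varsigma}V_t\Big\|_{r_*}\le C(T\ell)^C.$$

*Step 3: conclusion.* Apply BDG to $\mu_t(G)$ up to $T\wedge\varsigma$, using (16) and (17). Apply (T3) to $G-\mu_T(G)$. We obtain
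$$\|\mathbf 1_{\mathcal G}G\|_{r_*}\le C\sqrt{r_*/n}\,\big((T\ell)^CJ^{-1/2}+T^{-1/2}\big).$$
Choose $T$ to be a sufficiently small universal positive power of $J$, and take the maximum over $\Theta$. ∎

### A.7. Proofs of the Theorems

*Proof of Theorem 1.* Put $\alpha=2/p-1>0$, and suppose for now that (13) holds. By Hölder's inequality, $|h|_p\le|h|_1^\alpha|h|_2^{1-\alpha}$. Lemmas 2, 3 and 6 therefore give
$$\mathbb E\,\mathbf 1_{\mathcal G}\max_\Theta|(I-\mathcal F_J)h_{\theta,m}|_p\le C\ell^CJ^{-c\alpha}\eta.$$

Intersect $\mathcal G$ with the event $\{S_2\le C\ell^{3/2}\eta\}$ to obtain an event $\mathcal G'$ of probability at least $0.96$. On $\mathcal G'$, (13) gives $4^MS_2^2\le2^{-M}$. Combining (4), (10), (11) and Lemma 5 yields
$$\mathbb E\,\mathbf 1_{\mathcal G'}S_p\le C\eta\Big(1+\sum_{m\ge1}2^{-m\alpha/2}m^{3/2}+2^M\ell^CJ^{-c\alpha}+\ell^{3/2}2^{-M\alpha/2}\Big).$$

Choose $M\ge1$ minimal with $2^M\ge\ell^{3/\alpha}$. Then choose $J$ minimal with $2^M\ell^CJ^{-c\alpha}\le1$. With these choices $K\le C_p\ell^{C_p}$, so the sample-size hypothesis does imply (13). The bracket is at most $C_p$, and hence the median of $S_p$ is at most $C_p\eta$.

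Since $S_p$ is $n^{-1/2}$-Lipschitz, (T1) gives $S_p\le C_p\eta+C\log(2/\beta)/\sqrt n$ with probability at least $1-\beta$. Undoing the normalization proves the theorem. ∎

*Proof of Theorem 2.* By Lemma 3 and (T1), with probability at least $1-\beta/2$,
$$S_2\le C\ell^{3/2}\eta+C\log(2/\beta)/\sqrt n\le1/2.$$
The standard deviation is 1-Lipschitz with respect to $W_2$. On this event, $\sqrt{\theta^\top\hat\Sigma\theta}\ge1/2$ for every unit $\theta$, whether $\hat\Sigma$ is normalized by $N$ or by $N-1$. Apply Theorem 1 at level $\beta/2$ and enlarge $C_p$. The displayed inequality also proves Remark 1. ∎

*Proof of Theorem 3.* Let $G_1,\dots,G_N$ be independent standard Gaussian vectors in $\mathbb R^W$, with average $\bar G$. Independently, let $E$ have independent centered standard exponential coordinates. Set
$$\xi_i=\sqrt{\frac{N-\tau}{N-1}}\,(G_i-\bar G)+\frac E{\sqrt n}.$$
These data are jointly log-concave and exchangeable, with $\Sigma=I$. The eigenvalues of their joint covariance are $\tau$ and $(N-\tau)/(N-1)\le1$. Both assumptions therefore hold.

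Comparing means gives $W_p(\hat{\mathbb P}_v,\mathbb P_v)\ge v^\top E/\sqrt n$. The matrix $\hat\Sigma$ is independent of $E$, and $\mathbb E\hat\Sigma\preceq I$. So for any $v$ chosen from $E$, the event $v^\top\hat\Sigma v\le4|v|^2$ has conditional probability at least $3/4$.

Taking $v=e_1$ shows that $\beta\ge\frac34e^{-1-2\kappa\sqrt n}$. For small $\beta_0$, this gives $\kappa\sqrt n\ge c\log(2/\beta)$.

Next take $v_w=\mathbf 1_{\{E_w\ge1\}}$. Then $v^\top E\ge|v|^2$, and $|v|^2$ is binomial with parameters $W$ and $e^{-2}$. By the Paley–Zygmund inequality, $|v|^2\ge e^{-2}W/2$ with probability bounded below by a universal constant. For small $\beta_0$, coverage therefore forces $\kappa\sqrt n\ge c\sqrt W$. Combining the two bounds completes the proof. ∎

## Appendix B. Proof for Section 4

*Proof of Theorem 4.* By Theorem 2 and a union bound, with probability at least $1-\beta$, every set $\mathcal P_k(v)$ contains the corresponding true law. This holds for all $v$ at once, which proves the first statement.

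On the same event, each member of $\mathcal P_k(x)$ is within $2\varepsilon_k(x)$ of the true law in $W_p$, and hence in $W_1$. The objective value of $(x,y)$ thus exceeds its true cost by at most $2\sum_k\Lambda_k\varepsilon_k(x)$. An optimizer's true cost is at most its own objective value, which is at most that of $(x,y)$. This proves the second statement. ∎
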